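\documentclass[12pt]{article}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Relaxation spectrum of hidden state inference for\\
non-equilibrium linear Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When part of a linear Langevin network is observed, the errors made in inferring the hidden
nodes relax with rates given by the eigenvalues of a posterior drift matrix. We determine the
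distribution of these rates in the complex plane for Gaussian random couplings with any degree
of symmetry $-1<\eta<1$, in the limit of infinite size at a fixed ratio $\alpha>0$ of observed
to hidden nodes. The result is a deformation of the elliptic law. Its logarithmic potential is
the minimax of an elementary function of three real variables, its support and density have
explicit parametrizations, and there are no outliers. We deduce the slowest relaxation time and
its critical scaling. At the stability threshold of the hidden dynamics this time diverges as
$\alpha^{-1/2}$ for $\alpha\to0$, whereas the correlation time found by Bravi and Sollich
diverges as $\alpha^{-1/4}$. Beyond the threshold, the slowest rate is asymptotically
$\frac12\sqrt{\alpha(1-\eta^2)}$ in units of the hidden coupling amplitude, for every fixed
decay constant and observation strength. For strong observations and $\alpha\to1$, the slowest
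time and the correlation time are instead of the same order.
\end{abstract}

\noindent{\it Keywords: Inference, Kalman Filter, Non-Hermitian Random Matrices, Elliptic Law,
Critical Scaling}

\section{Introduction}

An observer who reconstructs the hidden part of a network from the trajectories of the other
nodes needs to know how large the errors are and how long they last. For linear dynamics with
Gaussian noise the errors obey a linear Langevin equation of their own. The eigenvalues of its
drift matrix are the relaxation rates of the inference problem. Up to sign they are also the
poles of the stationary Kalman--Bucy filter \cite{kb,lr}, so the slowest rate determines how
quickly that filter forgets a wrong initial guess.

Bravi and Sollich \cite{bs} studied this problem for large networks with Gaussian random
couplings. From an algebraic equation for the site-averaged power spectrum they extracted a
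root mean square correlation time $\tau$. At the stability threshold of the hidden dynamics they
found $\tau\sim\alpha^{-1/4}$ for all interaction symmetries $-1<\eta<1$, where $\alpha$ is the
ratio of observed to hidden nodes. Bravi, Opper and Sollich \cite{bos} obtained the full spectrum
of rates under detailed balance, where the drift is the square root of a symmetric matrix.
Without detailed balance the drift is a non-normal matrix, defined only implicitly by a Riccati
equation, and to our knowledge its spectrum has not been determined.

Here we ask where the rates lie in this non-equilibrium case, and whether $\tau$ is the longest
timescale. For $-1<\eta<1$ and infinite network size we find their distribution in closed
parametric form, for stable and unstable hidden dynamics alike. At the stability threshold the
slowest modes live for a time of order $\alpha^{-1/2}$, the \emph{square} of $\tau$. In the
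second critical region of \cite{bs} there is no such separation of scales.

Without observations the rates follow the elliptic law \cite{girko,scss}. The gap that
observations open around the imaginary axis resembles the gap in the resonance spectrum of
chaotic scattering with many channels \cite{haake}. We use the standard tools of Hermitization
with $2\times2$ blocks \cite{fz,jnpz} and linearization \cite{bss}. Convergence of eigenvalue
distributions was proved for quadratic polynomials in Ginibre matrices in \cite{cgh}, and
recently for arbitrary polynomials in GUE matrices \cite{collins} and in matrices with
independent entries \cite{han}. In the GUE case, \cite{collins} also treats the support,
Hausdorff convergence and the computation of the limit in general terms. The existence of a limit
is therefore expected here too. Our contribution is the explicit solution and the scaling laws
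that follow from it. As our problem is a real quadratic pencil with a rectangular block, we
include a direct proof of convergence.

The paper is organized as follows. Section \ref{sec:setup} defines the rates, section
\ref{sec:tl} states their limiting law, and section \ref{sec:compare} relates it to known
formulae. Section \ref{sec:crit} treats the two critical regions of \cite{bs} in turn. The proofs
are in the appendices: the potential is derived in appendix \ref{app:A}, the support and density
in appendix \ref{app:B}, and the scaling limits in appendix \ref{app:C}.

\section{Posterior relaxation rates with hidden nodes}

\subsection{Set up}\label{sec:setup}

The model of \cite{bs} has $N$ hidden variables $\mathbf x^{\rm b}$ and $N^{\rm s}$ observed
variables $\mathbf x^{\rm s}$, with
\be
\partial_t\mathbf x^{\rm b}=(J-\lambda)\mathbf x^{\rm b}+K^{\rm bs}\mathbf x^{\rm s}
+\boldsymbol\xi^{\rm b},\qquad
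\partial_t\mathbf x^{\rm s}=(J^{\rm ss}-\lambda)\mathbf x^{\rm s}+K\mathbf x^{\rm b}
+\boldsymbol\xi^{\rm s}.
\ee
The noises are independent and white, with variances $\sigma_{\rm b}^2$ and $\sigma_{\rm s}^2$
per node. The couplings $J$ and $K$ are independent real centred Gaussian matrices. The entries
of $K$ are independent with variance $k^2/N$, and
\be
\langle J_{il}J_{i'l'}\rangle=\frac{j^2}{N}
\left(\delta_{ii'}\delta_{ll'}+\eta\,\delta_{il'}\delta_{li'}\right).
\ee
The matrices $K^{\rm bs}$ and $J^{\rm ss}$ do not affect the errors. The dimensionless
parameters of \cite{bs} are $\gamma=j/\lambda$ and $p=\lambda/\sigma$, with
$\sigma=\sigma_{\rm b}k/\sigma_{\rm s}$. The hidden dynamics loses stability at
$\gamma_c=1/(1+\eta)$. We measure time in units of $1/j$, so that $j=1$ and $\lambda=1/\gamma$,
and write
\be
s=\sigma^{-2}=(\gamma p)^2,\qquad \hat K=K/k,\qquad W=\hat K^T\hat K/s,\qquad
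e=1-\eta,\qquad f=1+\eta .
\ee
Throughout the paper we assume
\be\label{assume}
-1<\eta<1,\qquad \lambda>0,\qquad s>0,\qquad N^{\rm s}/N\to\alpha\in(0,\infty)
\quad\text{as }N\to\infty .
\ee

Far from the ends of a long observation window, the deviation of $\mathbf x^{\rm b}$ from its
posterior mean is an Ornstein--Uhlenbeck process with drift $-A$, where \cite{bos}
\be\label{riccati}
A=\lambda-J+\Theta,\qquad \Theta^2+\Theta(\lambda-J)+(\lambda-J^T)\Theta=W .
\ee
Almost surely no eigenvector of $J$ lies in the kernel of $K$. There is then a unique symmetric
solution $\Theta$ for which all eigenvalues $z_1,\dots,z_N$ of $A$ have positive real part
\cite{lr}. These eigenvalues are the \emph{relaxation rates}, and we put
$\mu_N=N^{-1}\sum_i\delta_{z_i}$. The error covariance matrix at lag $t>0$ is $\exp(-At)$ times
the equal time one, so its norm decays with exponential rate $\min_i\re z_i$.

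By \eqref{riccati},
\be\label{pencil}
T(z):=(\lambda-z-J^T)(\lambda+z-J)+W=(A^T-z)(A+z),
\ee
so the zeros of $\det T$ are the $\pm z_i$. The quantity studied in \cite{bs} is
$\tilde C(z)=\sigma_{\rm b}^2\tr T(z)^{-1}$ for imaginary $z$, where $\tr=N^{-1}\Tr$.

\subsection{Thermodynamic limit}\label{sec:tl}

The solution involves two order parameters, $r>0$ and $c\in\mathbb C$. Put
\be
m=1+2\re c,\qquad q=\im c,\qquad w=mr-|c|^2=r(1+r)-|c-r|^2,
\ee
and let $\mathbb D_r$ be the closed disc of those $c$ with $w\ge0$. On this disc $0<m<2+4r$.
We abbreviate
\begin{gather}
g=1+efr,\qquad h=1+er,\qquad U=\frac{1+2er-m}{g},\qquad V=\frac{1+2er}{eh},\\
d_s=m(s+r)-s(1-s),\qquad d_+=fm(1+fr)-\eta,\qquad d_-=emh+\eta .
\end{gather}
Note that $d_s=|s+c|^2+w$, $d_+=|1+fc|^2+f^2w$ and $d_-=|1+ec|^2+e^2w$. Hence $d_\pm>0$ and
$d_s\ge0$ on $\mathbb D_r$. For $z=x+\ii y$ define, with $\log0=-\infty$,
\be\label{F}
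F(r,c;z)=\log\frac{1+r}{r}+\alpha\log\frac{d_s}{s^2}+\lambda^2\,\frac{m(1+2fr)-1}{d_+}
+x^2U+y^2V-\frac{(gy-2ehxq)^2}{e\,g\,h\,d_-}-2 .
\ee

\begin{theorem}\label{th:pot}
Under \eqref{assume}, for every $z\in\mathbb C$,
\be\label{minimax}
\frac1N\log|\det T(z)|^2\ \longrightarrow\
\Phi(z):=\min_{r>0}\ \max_{c\in\mathbb D_r}F(r,c;z)\qquad\text{in probability}.
\ee
\end{theorem}

The rates accumulate where the constraint $w\ge0$ is inactive. There the saddle point equations
can be solved for $x^2$ and $y^2$, which become the rational functions
\begin{subequations}\label{XY}
\begin{align}
X(m,r)&=\frac{\alpha g(s+r)}{d_s}+\frac{\lambda^2g^2}{d_+^2},\label{X}\\
Y(m,r)&=h^2\left[\frac1{r(1+r)}-\frac{\alpha m}{d_s}
-(e+fm)\left(\frac{\lambda^2fm}{d_+^2}+\frac{eX}{g^2}\right)\right].\label{Y}
\end{align}
\end{subequations}
With $n=4mr-(m-1)^2$, let
\begin{align}
\cP&=\{(m,r):\ r>0,\ n\ge0,\ d_s>0,\ 0\le g^2Y\le e^2h^2nX\},\\
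\cS&=\{\sqrt X\pm\ii\sqrt Y:\ (m,r)\in\cP\}.
\end{align}
We denote Jacobians by $\{X,Y\}=\partial_mX\,\partial_rY-\partial_rX\,\partial_mY$.

\begin{theorem}\label{th:law}
Under \eqref{assume}, $\mu_N$ converges weakly in probability to an absolutely continuous
probability measure $\mu$. Its support is $\cS$, a compact subset of $\{x>0\}$. Each point of
$\cS$ comes from exactly one $(m,r)\in\cP$, and almost everywhere on $\cS$ the density is
\be\label{density}
\varrho=\frac{\partial_x(xU)+\partial_y(yV)}{2\pi}
=\frac1{2\pi}\left[U+V+2\,\frac{X\{U,Y\}+Y\{X,V\}}{\{X,Y\}}\right].
\ee
The set of rates converges to $\cS$ in Hausdorff distance, in probability. In particular the
slowest relaxation time $1/\min_i\re z_i$ converges in probability to
\be\label{gap}
\tau_{\max}=\Big(\min_{\cP}X\Big)^{-1/2}.
\ee
\end{theorem}

A bound valid for all $\alpha$ and $\lambda$ follows at once. If $s\le1$, then $d_s\le m(s+r)$,
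so $X>\alpha g/m>\alpha(1+efr)/(2+4r)\ge\alpha ef/4$ on $\cP$. Therefore
\be\label{bound}
1/\tau_{\max}>\tfrac12\sqrt{\alpha(1-\eta^2)}\qquad(s\le1),
\ee
however unstable the hidden dynamics is. Theorem \ref{th:first} shows that the constant $\frac12$
cannot be improved.

As an example, take uncorrelated couplings ($\eta=0$) and equal coupling and noise amplitudes for
hidden and observed nodes ($s=1$). Then \eqref{XY} reads
\be
x^2=\frac{\alpha(1+r)}m+\frac{\lambda^2}{m^2},\qquad y^2=1+\frac1r-\lambda^2-(1+2m)x^2,
\ee
and the last inequality defining $\cP$ becomes $1/r\le\alpha(4+4r-m)+4\lambda^2/m$.

\subsection{Comparison with known results}\label{sec:compare}

\subsubsection{Outside the spectrum.}
On the boundary $w=0$ one has $F=2\re\varphi(c)$, with
\be\label{phi}
\varphi(c)=\log\frac{1+c}{c}+\alpha\log\Big(1+\frac cs\Big)+\frac{\lambda^2c}{1+fc}
-\frac{z^2c}{1+ec}-1 .
\ee
For $z\notin\cS\cup(-\cS)$ the optimal $c$ lies on this boundary, is the limit of
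$\tr T(z)^{-1}$, and solves $\varphi'(c)=0$ (appendix \ref{app:out}). This condition is
\be
z^2=(1+ec)^2\left[-\frac1c+\frac\alpha{s+c}+\frac1{1+c}+\frac{\lambda^2}{(1+fc)^2}\right],
\ee
the equation for $c=\tilde C(z)/\sigma_{\rm b}^2$ found in \cite{bs,bos}. The minimax
\eqref{minimax} selects its physical root and continues the solution into the region occupied by
the rates.

\subsubsection{$\alpha=0$.}
As a check, set $\alpha=0$ in \eqref{XY}. This gives $x=\lambda g/d_+$ and
\be
\frac{(\lambda+x)^2}{(1+fr)^2}+\frac{y^2}{h^2}=\frac1{r(1+r)},\qquad
xU=\frac{x-\lambda}{f}+\frac{r(\lambda+x)}{1+fr},\qquad yV=\frac ye+\frac{ry}{h}.
\ee
The terms of $xU$ and $yV$ that contain $r$ form the exterior field of a uniformly charged
ellipse centred at $-\lambda$, and have no divergence. The others give
$\varrho=1/[\pi(1-\eta^2)]$, the density of the elliptic law \cite{girko,scss}.

\section{Critical regions}\label{sec:crit}

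In this section the limit $N\to\infty$ is taken first, and $\eta\in(-1,1)$ is fixed. The symbol
$\simeq$ means that the ratio of the two sides tends to one.

\subsection{Relaxation spectrum for $\alpha\to0$, near and beyond $\gamma_c$}

Let $a=\alpha(1-\eta^2)$. Let $\delta=\lambda-(1+\eta)=1/\gamma-1/\gamma_c$ be the stability
margin of the hidden dynamics, which is negative for $\gamma>\gamma_c$. The master curve for the
slowest rate is
\be
\mathcal G(d)=\tfrac12\sqrt{1+\big(d+\sqrt{1+d^2}\big)^2}.
\ee

\begin{theorem}\label{th:first}
Fix $s>0$. Let $\alpha\to0$ while $\gamma$ tends to a limit in $[\gamma_c,\infty)$.

(i) The slowest relaxation time satisfies
\be\label{master}
1/\tau_{\max}\simeq\sqrt a\;\mathcal G(\delta/\sqrt a).
\ee

(ii) Suppose also that $\delta/\sqrt a\to\bar\delta\in\mathbb R$. Fix $\bar y\in\mathbb R$, put
$d=\bar\delta+\bar y^2$, and fix $\bar x>\mathcal G(d)$. For small $\alpha$ the point
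$x=a^{1/2}\bar x$, $y=e\sqrt{2/f}\,a^{1/4}\bar y$ lies in $\cS$, and the density
\eqref{density} there obeys
\be\label{masterdensity}
\pi(1-\eta^2)\,\varrho\ \to\ \frac{\partial}{\partial\bar x}
\left[2\bar x-\frac{\bar\theta(\bar\theta-d)}{\bar x}\right],
\ee
where $\bar\theta$ is the largest root of
$\bar x^2=(\bar\theta-d)\big(\bar\theta-d-1/(2\bar\theta)\big)$.
\end{theorem}

\subsubsection{$\gamma=\gamma_c$.}
At the threshold, \eqref{master} gives
\be
\tau_{\max}\simeq\sqrt{\frac{2}{\alpha(1-\eta^2)}}\,.
\ee
On the real axis the limit \eqref{masterdensity} is $1+1/(2\bar x^2)$, for $\bar x>1/\sqrt2$.
The rates pushed out of the gap thus pile up behind its edge, where the density is twice that of
the elliptic law. By (ii), the modes that relax on the scale $\alpha^{-1/2}$ make up a fraction
at least of order $\alpha^{3/4}$ of all modes.

\subsubsection{$\gamma\to\gamma_c$ from below.}
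The scaling variable of \cite{bs} is $\bar\alpha\simeq a/(4\delta^2)$. In these terms, the
correlation time of \cite[appendix B]{bs} and the slowest time are
\be
\tau^2\simeq\frac{1+\eta}{2(1-\eta)^2}\,\frac1{\delta\sqrt{1+4\bar\alpha}},\qquad
\tau_{\max}\simeq\frac1{\delta\sqrt{1+4\bar\alpha}}
\left(\frac{2}{1+(1+4\bar\alpha)^{-1/2}}\right)^{1/2}.
\ee
The last factor lies between $1$ and $\sqrt2$, so $\tau_{\max}$ is of order $\tau^2$ across the
whole crossover. Part (ii) suggests a reason. The slow modes have real parts of order
$\alpha^{1/2}$, but their frequencies are spread over a range of order $\alpha^{1/4}$. In the
site average they can therefore dephase long before they decay.

\subsubsection{$\gamma>\gamma_c$.}
For fixed $\gamma>\gamma_c$ we have $\delta/\sqrt a\to-\infty$, so
\be\label{unstable}
\tau_{\max}\simeq\frac{2}{\sqrt{\alpha(1-\eta^2)}}\,.
\ee
It was noticed in \cite{bs} that any $\alpha>0$ keeps the errors bounded in this regime. Equation
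\eqref{unstable} gives the margin by which the posterior dynamics is stable. To leading order it
does not depend on $\lambda$, $k$ or the noise levels, and it is smaller than the margin at the
threshold by only a factor $\sqrt2$.

\subsection{Slowest relaxation time for $\alpha\to1$ and $p\to0$}

\begin{theorem}\label{th:second}
Fix $\gamma>0$. Let $p\to0$ and $\alpha\to1$ with
$(\alpha-1)/(p\sqrt{1+\gamma^2})\to\delta\bar\alpha\in\mathbb R$. Then
\be
\tau_{\max}^{-2}\ \to\ (1+\lambda^2)\Big[1+\tfrac14\max(\delta\bar\alpha,0)^2\Big].
\ee
\end{theorem}

The corresponding result of \cite[appendix B]{bs} is
$(1+\lambda^2)\tau^2\to\frac12\big(1-\delta\bar\alpha/\sqrt{4+\delta\bar\alpha^2}\big)$. Both
limits are independent of $\eta$. The limiting ratio $\tau_{\max}/\tau$ increases from $1$ to $2$
as $\delta\bar\alpha$ goes from $-\infty$ to $\infty$. In this region $\tau$ therefore does give
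the order of the longest timescale.

\section{Conclusion}

We have found the limiting distribution of posterior relaxation rates for Gaussian networks with
$-1<\eta<1$, at every value of $\alpha$, $\gamma$ and $p$. The solution rests on the choice of
the variable $r$. At fixed $r$ the saddle point problem is a concave maximization over a disc,
and the spectrum is the closure of the region where the maximum is interior.

Near the stability threshold the inference problem has two diverging timescales, $\tau$ and
$\tau_{\max}\sim\tau^2$. This bears on the question, raised in \cite{bs}, of how many nodes an
experiment should monitor. Suppose that all error modes must relax within a long time $t_0$. At
the threshold this requires $\alpha\simeq2/[(1-\eta^2)t_0^2]$, and beyond it twice as much. An
estimate based on $\tau$ would suggest that $\alpha$ of order $t_0^{-4}$ is enough.

Our proofs do not cover $\eta=\pm1$ or non-Gaussian couplings. The crossover as $\eta\to1$ and
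$\alpha\to0$ together is contained in \eqref{gap}, but we have not analysed it.

\appendix

\section{Thermodynamic limit: the potential}\label{app:A}

We use one result from random matrix theory \cite[section 4.2]{fsw}. Suppose that the normalized
traces and the norms of all polynomials in a family of deterministic matrices converge to those
of limiting operators. Then the same holds almost surely after adjoining GOE matrices, whose
limits are semicircular operators free from the rest. Now $J$ is a linear combination of a real
Ginibre matrix and its transpose, and this matrix and $\hat K$ can be taken as off-diagonal
blocks of one GOE matrix. We therefore have:
\begin{quote}
(SC) For any self-adjoint polynomial in $J$, $J^T$ and $W$, the eigenvalue distribution converges
almost surely to a deterministic law. Almost surely, all eigenvalues eventually lie in any given
neighbourhood of its support.
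\end{quote}
The limiting mixed moments are polynomials in $\alpha$, and $\|J\|$ and $\|W\|$ have bounded
moments of all orders.

\subsection{Regularized moments}

For $\eps>0$ introduce the $2\times2$ matrices
\[
Z=\diag(z,-\bar z),\qquad D=\lambda+Z,\qquad D'=\lambda-Z,\qquad
\cE=\begin{pmatrix}0&-\eps\\ \eps&0\end{pmatrix}.
\]
On $\mathbb C^2\otimes\mathbb C^N$ put $L=D-J$ and $L'=D'-J^T$. Since $T(z)^*=T(-\bar z)$,
\be
G:=(L'L+W+\cE)^{-1}=\begin{pmatrix}T&-\eps\\ \eps&T^*\end{pmatrix}^{-1},\qquad\|G\|\le1/\eps .
\ee
Let $\tr$ act on the factor $\mathbb C^N$ only, and define
\be
\mathcal M=\begin{pmatrix}C&R\\R'&-B\end{pmatrix}
=\left\langle\tr\begin{pmatrix}G&GL'\\LG&LGL'-1\end{pmatrix}\right\rangle
=\left\langle\tr\begin{pmatrix}W+\cE&L'\\L&-1\end{pmatrix}^{-1}\right\rangle .
\label{Mdef}
\ee
Put also $H=\langle\tr WG\rangle$ and $H'=\langle\tr WGL'\rangle$. The matrix $C$ has the form
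\be\label{quat}
C=\begin{pmatrix}c&u\\-u&\bar c\end{pmatrix},\qquad
c=\langle\tr T^*(TT^*+\eps^2)^{-1}\rangle,\qquad u=\eps\langle\tr(TT^*+\eps^2)^{-1}\rangle .
\ee
Thus $C$, $1+C$ and $s+C$ are multiples of unitary matrices. Cyclicity of the trace gives the
exact identity
\be\label{ward}
\Tr B=2\eps u+\Tr H .
\ee

Multiply the last matrix in \eqref{Mdef} by its inverse, in either order, take
$\langle\tr\,\cdot\,\rangle$, and integrate by parts in $J$ and $\hat K$. Contracting $J$ with
$J^T$ across a matrix gives its normalized trace. Contracting $J$ with $J$, or $J^T$ with $J^T$,
gives $\eta$ times that trace. The remaining, transposed, contractions give $1/N$ times a single
normalized trace with at most two factors $G$. By the Gaussian Poincar\'e inequality, the traces
defining $\mathcal M$, $H$ and $H'$ have variance $O(N^{-2}\eps^{-4})$, so averages of their
products factorize. We obtain
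\begin{subequations}\label{loop}
\begin{gather}
\begin{pmatrix}\cE+B&D'-\eta R'\\D-\eta R&-1-C\end{pmatrix}\mathcal M
+\begin{pmatrix}H&H'\\0&0\end{pmatrix}\approx1,\label{loop1}\\
R(1+C)\approx C(D'-\eta R'),\qquad(s+C)(H,\,H')\approx\frac{N^{\rm s}}N(C,\,R).\label{loop2}
\end{gather}
\end{subequations}
The errors are $O(1/N)$ at fixed $\eps$, and $O(N^{-1}\eps^{-2})$ uniformly for
$N^{-1/4}\le\eps\le1$.

At fixed $\eps$ all these moments converge as $N\to\infty$, by (SC) and polynomial approximation
of $t\mapsto1/(t+\eps^2)$. For the same reason the limits are continuous in
$(\alpha,\lambda,z,\eps)$. They have $u>0$. Except in appendix \ref{app:small}, the same symbols
now denote the limits, which satisfy
\be\label{dyson}
\begin{pmatrix}\cE+B+\alpha(s+C)^{-1}&D'-\eta R'\\D-\eta R&-1-C\end{pmatrix}\mathcal M=1 .
\ee
This is a $2\times2$ matrix version of the mean-field system of \cite{bs}.

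\subsection{Reduction to three real variables}

Put $S=C^{-1}R$ and $S'=R'C^{-1}$. The lower left block of \eqref{dyson} and the first equation of
\eqref{loop2} become
\be\label{linear}
(1+C)S'+\eta CS=D,\qquad S(1+C)+\eta S'C=D' .
\ee
The lower right block then gives $B=(1+C)^{-1}-S'CS$, and the upper left block gives
\be\label{crit}
(1+C)^{-1}-C^{-1}+\alpha(s+C)^{-1}+\cE+S(1+C)S'-S'CS=0 .
\ee

Now let $C$ be any matrix of the form \eqref{quat} with $u>0$. Its eigenvalues are
$c_\pm=\re c\pm\ii b$, where $b^2=q^2+u^2$. In its eigenbasis, \eqref{linear} decouples:
\be\label{Ssol}
S_{kl}=\frac{(1+c_k)D'_{kl}-\eta c_lD_{kl}}{\Delta_{kl}},\qquad
S'_{kl}=\frac{(1+c_l)D_{kl}-\eta c_kD'_{kl}}{\Delta_{kl}},
\ee
with $\Delta_{kl}=(1+c_k)(1+c_l)-\eta^2c_kc_l$. Here $\Delta_{kk}=(1+ec_k)(1+fc_k)\neq0$, and
$\Delta_{+-}=m+ef\det C$ is positive for $m\ge0$. Where $\Delta_{+-}>0$, let $Q(C)$ be the value of
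\[
\Tr\Big[CSD+CD'S'-CS(1+C)S'-\tfrac\eta2\big(CSCS+S'CS'C\big)\Big]
\]
at the solution of \eqref{linear}. Those equations say that this expression is stationary in $S$
and $S'$. Hence $Q=\frac12\Tr(CSD+CD'S')$, and using \eqref{linear} once more,
$dQ=\Tr[(S(1+C)S'-S'CS)\,dC]$. Equation \eqref{crit} therefore implies that the limit $C$ is a
stationary point of
\be
\mathcal F(C)=\log\frac{\det(1+C)}{\det C}+\alpha\log\det\Big(1+\frac Cs\Big)+Q(C)+2\eps u-2 .
\ee

To evaluate $Q$ for $m>0$, define $r=\det C/m$. Then $w=u^2$, $c_++c_-=m-1$, $c_+c_-=mr$ and
$\Delta_{+-}=mg$. On inserting \eqref{Ssol}, the terms linear in $\lambda$ cancel and
\[
Q=\lambda^2\sum_k\frac{c_k}{1+fc_k}-\sum_{k,l}Z_{kl}Z_{lk}\,
\frac{c_k(1+c_k)+c_l(1+c_l)+2\eta c_kc_l}{2\Delta_{kl}} .
\]
The last fraction is $c_k/(1+ec_k)$ for $k=l$, and $-U/2$ for $k\ne l$. In the eigenbasis,
$Z_{\pm\pm}=\ii y\pm xq/b$ and $Z_{+-}Z_{-+}=x^2(1-q^2/b^2)$. With $\psi=c_+/(1+ec_+)$ we get
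\be\label{Q}
Q=\lambda^2\frac{m(1+2fr)-1}{d_+}+2\re\Big[\psi\Big(y-\frac{\ii xq}b\Big)^2\Big]
+x^2U\Big(1-\frac{q^2}{b^2}\Big).
\ee
Since $b^2=mr-(m-1)^2/4$, direct expansion gives
\[
\im\psi=\frac b{d_-},\qquad
2\re\psi=\frac{m-1+2emr}{d_-}=V-\frac{g}{ehd_-}=\frac{4ehb^2}{gd_-}-U .
\]
Also $\det(1+C)=m(1+r)$ and $\det(s+C)=d_s$. Substituting, we find
\be
\mathcal F(C)=F_\eps(r,c):=F(r,c;z)+2\eps\sqrt w .
\ee
Letting $u\to0$ in \eqref{Q} proves the identity $F=2\re\varphi$ on $w=0$.

\subsection{Selection of the saddle point}

At fixed $r$, the function $F$ is concave in $c\in\mathbb D_r$. Indeed $d_s$, $d_\pm$ and $U$ are
affine in $m$. The term in $\lambda^2$ has the decreasing $m$-derivative $\lambda^2g/d_+^2$.
Finally, the square of an affine function divided by a positive affine function is convex. Hence
$F_\eps$ has negative definite Hessian in $c$. Its maximum over $\mathbb D_r$ is interior,
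because $\sqrt w$ has infinite slope at the boundary.

Let $\Phi_\eps(z)$ be the almost sure limit of $\tr\log(TT^*+\eps^2)$, and put
$\ell=\log[r/(1+r)]\in(-\infty,0)$.

\begin{lemma}\label{lem:eps}
The function $\max_cF_\eps$ is strictly convex in $\ell$, and
$\Phi_\eps=\min_r\max_cF_\eps$. The optimal pair $(r_\eps,c_\eps)$ is the one defined by the
limit $C$.
\end{lemma}

\begin{proof}
We first show that the limit has $m>0$. This holds for large $\eps$, as $\|C\|\le1/\eps$. By
continuity it suffices to show that $\mathcal F$ has no stationary point with $m=0$. Use
coordinates $m$, $q$ and $\rho=\det C$. Setting $r=\rho/m$ and letting $m\downarrow0$ gives, up to
a constant,
\[
\mathcal F|_{m=0}=\alpha\log(\rho+s^2-s)+\lambda^2\frac{2f\rho-1}{f^2\rho-\eta}
-\frac{(fy-2exq)^2}{ef(e^2\rho+\eta)}+2\eps\sqrt{\rho-q^2-\tfrac14}\,.
\]
Each term has a non-negative $\rho$-derivative and the first has a positive one, which proves the
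claim.

We next obtain convexity from a scaling symmetry. Write $\max_cF_\eps=\Psi(\ell)-\ell-2$. The
function $\Psi$ is smooth on $(-\infty,0)$, since the maximum is interior and non-degenerate. For
$\beta>0$, replace
\[
(\alpha,\lambda,z,\eps)\quad\text{by}\quad
(\alpha/\beta,\ \lambda/\sqrt\beta,\ z/\sqrt\beta,\ \eps/\beta).
\]
By \eqref{F}, this divides $F_\eps+\ell+2$ by $\beta$. The limit $C$ of the new model is a
stationary point with $m>0$. By concavity its $c$ is the maximizer at its value $\ell(\beta)$ of
$\ell$, and hence $\Psi'(\ell(\beta))=\beta$.

The continuous map $\beta\mapsto\ell(\beta)$ is therefore injective. As $\beta\to0$ we have
$\|C\|\le\beta/\eps\to0$, so $\ell(\beta)\to-\infty$ and the map is increasing. As
$\beta\to\infty$ it must tend to $0$, because $\Psi'$ is continuous on $(-\infty,0)$. It is thus
an increasing bijection onto $(-\infty,0)$ with inverse $\Psi'$. So $\Psi$ is strictly convex,
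and $\ell(1)$ minimizes $\Psi-\ell$.

Finally, $\Phi_\eps$ has $\eps$-derivative $2u$, and so does the minimax by the envelope theorem.
As $\eps\to\infty$ we have $c=O(\eps^{-2})$ and $\eps u\to1$, so both equal $2\log\eps+o(1)$.
Hence they coincide.
\end{proof}

\subsection{The limit $\eps\to0$}

We first list the stationary points of $F$ in $(r,c)$. If $x=0$, then $F$ does not depend on $q$
and $\partial_mF>0$, so there are none. If $x\ne0$, then $\partial_qF=0$ means $gy=2ehxq$. Given
this, $\partial_mF=(X-x^2)/g$. Given also $X=x^2$, one finds $\partial_rF=(y^2-Y)/h^2$. So $F$ is
stationary exactly when
\be\label{stat}
x\neq0,\qquad q=\frac{gy}{2ehx},\qquad x^2=X(m,r),\qquad y^2=Y(m,r).
\ee

\begin{lemma}\label{lem:zero}
For each $z$ the minimax \eqref{minimax} has a unique optimal pair $(r,c)$. It is the only pair
with $r>0$, $w\ge0$ and $d_s>0$ for which there is a multiplier $\nu$ such that
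\be\label{kkt}
\nu\ge0,\qquad\nu w=0,\qquad F+\nu w\ \text{is stationary in }(r,c).
\ee
The functions $r$, $c$ and $\nu$ are continuous in $z$, and $\Phi$ is $C^1$ with
$\nabla\Phi=\nabla_zF$. As $\eps\to0$, $(r_\eps,c_\eps)\to(r,c)$ and $\Phi_\eps\to\Phi$.
\end{lemma}

\begin{proof}
At fixed $r$ the maximizer is unique. For $x\ne0$ the Hessian in $c$ is negative definite, and for
$x=0$ the maximizer is the rightmost point of the disc. By concavity it is characterized by the
conditions in \eqref{kkt} that concern $c$. The envelope theorem, applied after mapping
$\mathbb D_r$ to the unit disc, shows that $\max_cF$ is $C^1$ in $(r,z)$ with $r$-derivative
$\partial_r(F+\nu w)$.

Since $0\le F_\eps-F\le2\eps\sqrt{r(1+r)}$, Lemma \ref{lem:eps} shows that $\max_cF$ is convex in
$\ell$. It tends to infinity at both ends, uniformly in $z$, because
\[
F(r,0;z)\ge\log(1+1/r)+\alpha\log(1+r/s^2)-2 .
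\]
Hence optimal pairs exist, they are exactly the solutions of \eqref{kkt}, and their values of $r$
form an interval.

Suppose that this interval is not a point. A solution of \eqref{kkt} with $w=0$ is stationary for
$F$ restricted to the surface $w=0$, so it satisfies $\varphi'(c)=0$. This equation has finitely
many roots. Hence $w>0$, and \eqref{stat} holds, on some interval of values of $r$. For each
$r\ge0$, consider the half-line of those $m$ with $d_s,d_+>0$. On it $\partial_mX<0$, and $X$
decreases from $\infty$ to $0$. So $X=x^2$ defines an analytic function $m(r)$ on $[0,\infty)$.
The function $Y(m(r),r)$ is analytic on $(0,\infty)$ and diverges as $r\to0$. It cannot equal
$y^2$ on an interval, which is a contradiction.

The remaining statements follow from uniqueness, compactness and the envelope theorem.
\end{proof}

\subsection{Small singular values and proof of Theorem \ref{th:pot}}\label{app:small}

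Fix $z$. In this subsection the moments are those at finite $N$, and $\eps_N=N^{-1/4}$.

\begin{lemma}\label{lem:wegner}
For large $N$, $u$ is bounded uniformly in $N$ and $\eps\in[\eps_N,1]$.
\end{lemma}

\begin{proof}
Otherwise $\|C\|\to\infty$ along a sequence on which the errors in \eqref{loop} tend to zero.
Then $(1+C)^{-1}$ and $(s+C)^{-1}$ tend to zero. The lower left block of \eqref{loop1} and the
first equation of \eqref{loop2} give
\[
\|R'\|\le(1+o(1))(\|D\|+|\eta|\,\|R\|),\qquad
\|R\|\le(1+o(1))(\|D'\|+|\eta|\,\|R'\|).
\]
As $|\eta|<1$, both $R$ and $R'$ are bounded. The lower right block of \eqref{loop1} then gives
$B\to0$. The second equation of \eqref{loop2} gives $\Tr H\to2\alpha>0$. This contradicts
\eqref{ward}.
\end{proof}

\begin{lemma}\label{lem:smin}
With probability $1-O(1/N)$, $\|T^{-1}\|\le5N^8$.
\end{lemma}

\begin{proof}
Write $J=\sqrt{1-|\eta|}\,J_0+J_1$, where $J_0$ has independent entries of variance $1/N$ and
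$J_1$ is an independent symmetric or antisymmetric Gaussian matrix. Let $\mathsf L_\pm$ be the
matrix obtained by stacking $\lambda\pm z-J$ on top of $\hat K/\sqrt s$. Then
$T=\mathsf L_-^T\mathsf L_+$. The leading principal $k\times k$ submatrix $T_k$ of $T$ is almost
surely invertible, as its determinant is a non-zero polynomial in $J_0$. Schur's formula gives
\[
\pi_k:=\frac{\det T_k}{\det T_{k-1}}=l_-^T\,\Pi\,l_+,\qquad
\Pi=1-\mathsf L_+^{<k}\,T_{k-1}^{-1}\,(\mathsf L_-^{<k})^T .
\]
Here $l_\pm$ is column $k$ of $\mathsf L_\pm$, and $\mathsf L_\pm^{<k}$ consists of the earlier
columns.

The matrix $\Pi$ does not depend on column $k$ of $J_0$ or $\hat K$. Its trace is
$N+N^{\rm s}-k+1$, so some diagonal entry has modulus at least $N^{\rm s}/(N+N^{\rm s})$.
Condition on everything except the corresponding entry in column $k$ of $J_0$ or $\hat K$. Then
$\pi_k$ is a quadratic polynomial in one standard Gaussian variable, with leading coefficient of
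modulus at least $\mathrm{const}/N$. Factorizing it shows that $|\pi_k|\le N^{-7}$ has
probability $O(N^{-3})$.

Let $t_{il}$ be the entries of $T^{-1}$. Then $t_{NN}=1/\pi_N$, and the last principal $2\times2$
minor of $T^{-1}$ is $1/(\pi_N\pi_{N-1})$. The law of $T$ is invariant under real orthogonal
conjugation. Apply this to permutations and to rotations by $\pi/4$ in coordinate planes. With
probability $1-O(1/N)$ we get, for all $i\ne l$,
\[
|t_{ii}|\le N^7,\qquad|t_{il}+t_{li}|\le4N^7,\qquad|t_{il}t_{li}|\le2N^{14}.
\]
These bounds imply $|t_{il}|\le5N^7$.
\end{proof}

Write $\Phi_{N,\eps}=\tr\log(TT^*+\eps^2)$. For fixed $\eps\le1$, Lemma \ref{lem:wegner} shows that
the non-negative quantity $\Phi_{N,\eps}-\Phi_{N,\eps_N}$ has mean
$\int_{\eps_N}^\eps2u=O(\eps)$. Next use $\log(1+t)\le[1+\log(1+t)]\,t/(1+t)$ for $t\ge0$. On the
event of Lemma \ref{lem:smin} it gives
\[
0\le\Phi_{N,\eps_N}-\Phi_{N,0}\le O(\log N)\,\eps_N^2\tr(TT^*+\eps_N^2)^{-1}.
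\]
The right-hand side has mean $O(\eps_N\log N)$. Letting $N\to\infty$ and then $\eps\to0$, and
using Lemma \ref{lem:zero}, proves Theorem \ref{th:pot}. \qed

\section{Thermodynamic limit: support and density}\label{app:B}

The symbols $r$, $c$, $w$ and $\nu$ now denote the continuous functions of $z$ from Lemma
\ref{lem:zero}. Under \eqref{stat},
\be\label{wbulk}
4w=n-\frac{g^2Y}{e^2h^2X}.
\ee
Lemma \ref{lem:zero} therefore shows that $\{\nu=0\}=\cS\cup(-\cS)$. This set is closed and avoids
the imaginary axis, and each of its points comes from a unique $(m,r)\in\cP$.

Call a subset of $\{\nu=0\}$ \emph{thin} if it is the image of the zeros in $\cP$ of a non-zero
rational function of $(m,r)$. A thin set is semi-algebraic of dimension at most one, so it is a
finite union of points and smooth arcs. The set $\{w=\nu=0\}$ is thin, since the right-hand side
of \eqref{wbulk} has a pole at $r=0$.

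\subsection{Absence of outliers}\label{app:out}

Let $\nu(z)>0$, so that $w=0$ and $\varphi'(c)=0$. At fixed $r$, the function $F+\nu w$ has zero
gradient at the optimum and Hessian at most $-2\nu$. Along the circle $\partial\mathbb D_r$ it
equals $2\re\varphi$. Hence $\varphi''(c)\ne0$.

Let $\hat F(c,w)$ be $F$ written in the coordinates $(c,w)$. By \eqref{kkt},
$\partial_w\hat F=-\nu$ at the optimum. For $\eps>0$, stationarity of $F_\eps$ gives
$\partial_w\hat F=-\eps/u$, and so
\[
\nabla_c\hat F=0,\qquad w(\partial_w\hat F)^2=\eps^2 .
\]
At $\eps=0$ the Jacobian of this system is block triangular. Its diagonal blocks are the Hessian
of $2\re\varphi$ and $\nu^2$, and both are invertible. By the implicit function theorem and Lemma
\ref{lem:zero}, $u/\eps=-1/\partial_w\hat F$ extends to a real analytic function of $\eps^2$ near
$0$, with value $1/\nu$ at $0$.

But $u/\eps$ is the Stieltjes transform, at $-\eps^2$, of the limiting eigenvalue distribution of
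$TT^*$. By Stieltjes inversion, $0$ is outside the support of that distribution. By (SC),
$\|T(z)^{-1}\|$ is almost surely eventually bounded by a constant. In particular
$\tr T(z)^{-1}\to c$. Since $\|\partial_zT\|$ is also locally bounded, a fixed neighbourhood of
$z$ eventually contains no zero of $\det T$. By \eqref{pencil} all zeros eventually lie in a
fixed disc. Compactness now shows that they eventually lie in any given neighbourhood of
$\cS\cup(-\cS)$.

\subsection{Marginal points}

\begin{lemma}\label{lem:marg}
The open set $\{w>0\}$ is dense in $\{\nu=0\}$.
\end{lemma}

The proof uses the stability operator of \eqref{dyson}, as in the study of Brown measures in
\cite{ak}, and the idea that a spectral radius is subharmonic \cite{ves}.

\begin{proof}
Suppose that $\nu(z_0)=0$ and that $w=0$ on a disc $O$ around $z_0$. Since $\{w=\nu=0\}$ is thin,
the points with $\nu>0$ are dense in $O$. On $O$ the function $c(z)$ is a continuous root of the
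algebraic equation $\varphi'(c)=0$, so it is holomorphic. It satisfies $\re c>-1/2$ and avoids $0$
and $-s$.

Let $M^{kl}$ be the $2\times2$ matrix formed from the $(k,l)$ entries of the four blocks of
$\mathcal M$, in the basis of \eqref{quat}. Take $z\in O$ with $\nu>0$ and let $\eps\to0$. By
appendix \ref{app:out} the following limits exist:
\[
M^{11}\to M,\qquad M^{22}\to M^*,\qquad M^{21}\to0,\qquad M^{12}/\eps\to\Xi .
\]
By \eqref{dyson}, $M$ is invertible. By \eqref{linear} and the formula for $B$, its entries are
rational in $(c,z)$, with denominators built from $1+c$, $1+ec$ and $1+fc$. So $M$ extends
holomorphically to $O$.

The matrix $\Xi$ is the limit of
\[
\tr\left[\begin{pmatrix}1\\ \lambda+z-J\end{pmatrix}(T^*T)^{-1}
\begin{pmatrix}1\\ \lambda+z-J\end{pmatrix}^{\!*}\,\right].
\]
It dominates a positive multiple of the limiting Gram matrix of $1$ and $\lambda+z-J$, whose
determinant is $1$. Thus $\Xi$ is positive definite. Also $\Xi_{11}=1/\nu$. The $(1,2)$ entries of
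the blocks of \eqref{dyson}, divided by $\eps$, give in the limit
\be\label{stab}
\Xi=M\big(E+\Gamma[\Xi]\big)M^*,\qquad
\Gamma[\Xi]=\frac f2\sigma_1\Xi\sigma_1+\frac e2\sigma_2\Xi\sigma_2
+\frac{\alpha}{|s+c|^2}E\,\Xi E ,
\ee
where $E=\diag(1,0)$ and $\sigma_1$, $\sigma_2$ are Pauli matrices.

For $z\in O$ let $\chi(z)$ be the spectral radius of the positive map
$\mathcal T=M\Gamma[\,\cdot\,]M^*$. It is continuous in $z$. By the Perron--Frobenius theorem for
the adjoint map, there is a non-zero $P\ge0$ with $\Gamma[M^*PM]=\chi P$. Where $\nu>0$,
\eqref{stab} gives
\[
(1-\chi)\Tr(P\,\Xi)=(M^*PM)_{11}\ge0 .
\]
If the right-hand side vanished, $M^*PM$ would be a positive multiple of $\diag(0,1)$. Then $P$
would be a positive multiple of $E$, and $(M^*PM)_{11}$ a positive multiple of $|c|^2$, which is
absurd. So $\chi<1$ where $\nu>0$, and $\chi\le1$ on $O$. If $\chi(z_0)<1$, then \eqref{stab}
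would bound $\Xi_{11}=1/\nu$ near $z_0$, contrary to $\nu(z_0)=0$. Hence $\chi(z_0)=1$.

Finally, $\mathcal T=\sum_{i=1}^3A_i\,\cdot\,A_i^*$ with $A_i$ holomorphic in $z$. So
$\|\mathcal T^k\|=\|\mathcal T^k(1)\|$ is the squared norm of a holomorphic row of matrices, and
its logarithm is subharmonic. The function $\log\chi$ is the decreasing limit of
$k^{-1}\log\|\mathcal T^k\|$ along powers of two, so it is subharmonic too. It is not constant
and has an interior maximum at $z_0$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:law}}

By \eqref{pencil}, $N^{-1}\log|\det T(z)|^2=2\int\log|z^2-\zeta^2|\,d\mu_N(\zeta)$. With
probability tending to one the rates lie in a fixed disc, and then these functions are bounded in
$L^2_{\rm loc}$. Theorem \ref{th:pot} therefore gives convergence to $\Phi$ in $L^1_{\rm loc}$, in
probability. So the sum of $\mu_N$ and its image under $z\mapsto-z$ converges to
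$\nabla^2\Phi/4\pi$. By appendix \ref{app:out} this limit is supported in $\cS\cup(-\cS)$, which
avoids the imaginary axis. Hence $\mu_N$ converges to its restriction $\mu$ to $\cS$.

Since $\Phi$ is $C^1$, Green's formula shows that a disc of radius $t$ has mass $o(t)$, locally
uniformly. Thin sets thus carry no mass. On $\{w>0\}$ the square in \eqref{F} vanishes, so
$\nabla\Phi=(2xU,2yV)$. Where in addition $\{X,Y\}\ne0$, the pair $(m,r)$ is analytic in
$(x^2,y^2)$, and differentiation gives \eqref{density}.

Neither $\{X,Y\}$ nor the rational function \eqref{density} vanishes identically. To see this,
expand them as $m\to\infty$ at fixed $r$. We have $X=\alpha g/m+O(m^{-2})$, $U=-m/g+O(1)$ and
$Y=Y_0(r)+O(1/m)$. The function $Y_0$ has a pole at $r=0$, so we can choose $r$ with
$Y_0'(r)\neq0$. Then
\[
\{X,Y\}=-\alpha gY_0'/m^2+O(m^{-3}),\qquad2\pi\varrho=m/g+O(1).
\]
So $\mu$ is absolutely continuous, and its density is positive on $\cS\cap\{w>0\}$ outside a thin
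set. By Lemma \ref{lem:marg} its support is all of $\cS$, which is therefore compact. Weak
convergence puts rates near every point of $\cS$, and appendix \ref{app:out} excludes them
elsewhere. This gives Hausdorff convergence and \eqref{gap}. \qed

\section{Scaling analysis}\label{app:C}

\subsection{Master curves for $\alpha\to0$: proof of Theorem \ref{th:first}}

Put $v=e/m$, $\theta=e/(2r)$, $\Lambda=\lambda^2/f^2$ and $\delta'=f(\Lambda-1)/2$. Consider points
with $n\ge0$ and $m\to\infty$. They have $r\to\infty$ and $\theta\le(2+o(1))v$. From \eqref{X},
\be\label{Xexp}
X\simeq\frac{av}{2\theta}+\Lambda v^2 .
\ee
Let $\hat Y=fr^2Y/(2h^2)$. The four terms of \eqref{Y} contribute to $\hat Y$, in order,
\[
\frac f2-\frac fe\theta,\qquad-\frac a{4\theta},\qquad
-\frac{f\Lambda}2-\frac{\Lambda v}2+\frac{2\Lambda}e\theta,\qquad-\frac X{2v},
\]
up to errors $o(v+a/\theta)$. Since $2-f=e$ and $(\Lambda-1)(v+\theta)=o(|\delta'|)$,
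\be\label{Yexp}
\hat Y=-\delta'+\theta-v-\frac a{2\theta}+o\Big(|\delta'|+v+\frac a\theta\Big).
\ee

(i) Let $\theta_*=\delta'+\sqrt{\delta'^2+a}$ be the positive root of
$\theta^2-2\delta'\theta-a$. The hypotheses imply $\theta_*\to0$. If each coefficient of this
quadratic is multiplied by a factor $1+o(1)$, so is the root, uniformly in $\delta'$ and $a$.

On the branch of the curve $n=0$ with $m\to\infty$ we have $v\simeq\theta/2$. By \eqref{Yexp},
$Y$ changes sign on this branch at some $\theta\simeq\theta_*$. That point belongs to $\cP$, so
\eqref{Xexp} gives
\[
\min_\cP X\le(1+o(1))\,\frac{a+\Lambda\theta_*^2}4\ \to\ 0 .
\]
Conversely, take a point of $\cP$ that minimizes $X$. Since $X\to0$ and $\lambda$ has a positive
limit, $g/d_+\to0$. This forces $m\to\infty$. Inserting $v\ge(1-o(1))\theta/2$ and $Y\ge0$ in
\eqref{Yexp} gives $\theta\ge(1-o(1))\theta_*$. Then \eqref{Xexp} gives the matching lower bound,
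so $4/\tau_{\max}^2\simeq a+\Lambda\theta_*^2$.

If $\gamma\to\gamma_c$, then $\Lambda\to1$ and $\delta'=(1+o(1))\delta$, and this is
\eqref{master}. If the limit of $\gamma$ exceeds $\gamma_c$, then $\theta_*=O(a)$, and both sides
of \eqref{master} are asymptotic to $\sqrt a/2$.

(ii) Write $v=\sqrt a\,\bar v$ and $\theta=\sqrt a\,\bar\theta$. For $\bar v,\bar\theta>0$, the
functions $X/a$, $\hat Y/\sqrt a$, $U$ and $V$ are analytic in
$(\sqrt a,\delta/\sqrt a,\bar v,\bar\theta)$ near $\sqrt a=0$. At $\sqrt a=0$ the equations
$x^2=X$ and $y^2=Y$ reduce to
\be
\bar v=\bar\theta-d-\frac1{2\bar\theta},\qquad
\bar x^2=\bar v^2+\frac{\bar v}{2\bar\theta}=\bar v\,(\bar\theta-d),
\ee
while $U=2/f-2\bar\theta/(ef\bar v)$ and $V=2/e$. Where $\bar v>0$, the expression for $\bar x^2$
has a positive $\bar\theta$-derivative. The inequality $\bar\theta<2\bar v$ is equivalent to
$\bar\theta>d+\sqrt{1+d^2}$, and hence to $\bar x>\mathcal G(d)$.

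By the implicit function theorem the exact equations have a nearby solution, which converges
together with its derivatives in $\bar x$ and $\bar y$. It lies in $\cP$, because $n$ is positive
of order $1/a$ while $Y/X=O(a^{-1/2})$. Inserting $U$ and $V$ in \eqref{density} gives
$\pi ef\varrho\to\partial_{\bar x}(2\bar x-\bar x\bar\theta/\bar v)$, which is
\eqref{masterdensity}. \qed

\subsection{Master curve for $\alpha\to1$ and $p\to0$: proof of Theorem \ref{th:second}}

Here $s\to0$ and $(\alpha-1)/\sqrt s\to\kappa:=\sqrt{1+\lambda^2}\,\delta\bar\alpha$. We must show
that $\min_\cP X\to1+\lambda^2+\kappa_+^2/4$, where $\kappa_+=\max(\kappa,0)$. Write
$d_s=m(r+\zeta)$, with $\zeta=s(s+m-1)/m\le s$. Then
\be\label{Ysecond}
\frac Y{h^2}=\frac{\zeta-(\alpha-1)r}{r(r+\zeta)}-\frac1{1+r}
-(e+fm)\left(\frac{\lambda^2fm}{d_+^2}+\frac{eX}{g^2}\right).
\ee
Consider points with $n\ge0$, $d_s>0$ and $Y\ge0$. By \eqref{Y} they satisfy
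$\alpha r(1+r)\le r+s$, so $r\to0$. Then $|m-1|\le(2+o(1))\sqrt r$ and $\zeta=o(s)$, and
\be\label{Xsecond}
X\simeq\lambda^2+\frac{r+s}{r+\zeta}.
\ee

For the upper bound, fix $t>\kappa_+^2/4$ and follow the branch $m>1$ of the curve $n=0$. On it
$\zeta>0$. At $r=s/t$ the first term of \eqref{Ysecond} is asymptotic to
$t(2\sqrt t-\kappa)/\sqrt s$, which tends to $+\infty$. The other terms are bounded, so $Y>0$
there. At $r=1$ we have $Y<0$ for small $s$. So $Y$ vanishes at a point of this branch with
$r\ge s/t$. That point lies in $\cP$, and $X\le1+\lambda^2+t+o(1)$ there by \eqref{Xsecond}.

For the lower bound, take a point of $\cP$ that minimizes $X$. Since $X$ is bounded and
$\zeta=o(s)$, \eqref{Xsecond} forces $s=O(r)$. Hence $X=1+\lambda^2+s/r+o(1)$. By
\eqref{Ysecond}, $Y\ge0$ implies
\[
(\alpha-1)r\le\zeta\le(2+o(1))\,s\sqrt r .
\]
Therefore $s/r\ge\kappa_+^2/4-o(1)$, as required. \qed

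\end{document}
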